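# Optimal Signal Estimation in Permuted Sparse Recovery with Any Number of Permuted Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\Pi XB+W$ of Zhang and Li (2023). The design $X\in\mathbb R^{n\times p}$ is Gaussian, the noise is Gaussian with variance $\sigma^2$, the permutation $\Pi$ moves $h$ rows, and each of the $m$ columns of $B$ is $k$-sparse. Their error bound for $B$ relies on recovering $\Pi$ exactly. It needs $h\le c_0n$, a large stable rank, and a signal-to-noise ratio (SNR) above a constant.

We determine the optimal error without these three conditions. The local minimax squared error is of order $\sigma^2mk\log p/N$, where $N$ is an explicit function of $n$, $h$ and the singular values of $B/\sigma$. Our bounds match when $N\gtrsim mk\log p$, $n\le p^{1-\varepsilon}$, and the entries of $B/\sigma$ are polynomially bounded. The lower bound holds around every signal, over matrices with $2k$-sparse columns. The upper bound is attained by an exhaustive search that is given $h$ and $\sigma$. When $3m\,\mathsf{SNR}+1\le\log\frac{n}{\max(n-h,1)}$, we have
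$$N\asymp\Big(1+\frac{(n-h)^2}{n}\Big)\det\big(I+B^\top B/\sigma^2\big).$$

## 1. Introduction

When two files are linked without a reliable identifier, a regression of one on the other uses rows that may not belong together. Zhang and Li (2023) study this problem with many responses and sparse coefficients, through the model
$$Y=\Pi XB+W.$$
They recover $\Pi$ exactly and then run the Lasso. For $n\gg k\log n\log^2(mnp)$, their Corollary 2 gives $\|\widehat B-B\|_F^2\lesssim\sigma^2mk\log p/n$. It assumes that at most $c_0n$ rows are moved, that the stable rank of $B$ is much larger than $k^2\log^{2+\varepsilon}n$, and that the SNR exceeds a constant. They also observe that the signal energy, and not only the noise, then affects the error.

We ask (i) how far these conditions can be relaxed before this rate is lost, and (ii) which rate takes its place.

**Related Works.** Much of the literature concerns the permutation. For one response, see Pananjady et al. (2018) and Lufkin et al. (2024). For several responses, see Dai et al. (2019), Zhang et al. (2022) and Wang and Hu (2026). The lower bounds of Zhang and Li (2023) either reveal $\Pi$ or require its recovery, so they do not measure what the permutation costs when only $B$ is wanted.

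Estimation without matching goes back to DeGroot and Goel (1980). For a uniformly random permutation, Bai and Hsing (2005) and Jiao et al. (2025) determine when dependence can be detected. Hsu et al. (2017) give an SNR lower bound for estimating one regression vector.

The closest result is due to Gong et al. (2026). They treat one response, a uniform permutation, and a growing dimension $p=o(\log n/\log\log n)$. They show that consistent estimation begins at $\mathsf{SNR}\asymp p\log p$, far below the threshold for matching.

Mixture pseudo-likelihoods are used by Slawski et al. (2021) for partially shuffled regression and by Bi et al. (2026) for batches of shuffled samples. We know of no published rate that is optimal jointly in the number of moved rows, the number of responses and the SNR.

Our **contributions** are the following.

- We define an effective sample size $N$. For $p\gtrsim mk$, we prove the local minimax lower bound $c\sigma^2\min\{1,\,mk\log(p/mk)/N\}$ around every $B$ and for every $h$, over matrices with $2k$-sparse columns.
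- We give an estimator with squared error $O(\sigma^2mk\log(mnpR)/N)$ whenever $N\gtrsim mk\log(mnpR)$, where $R$ bounds the entries of $B/\sigma$. It is given $h$ and $\sigma$, and it takes exponential time.
- We evaluate $N$. Up to $\sqrt n$ unmoved rows change it by at most a factor of two. For weak signals it is proportional to the determinant whose logarithm governs permutation recovery.

The lower bound rests on a formula for the mutual information of a partially permuted sample, accurate to an additive $O(N)$. This accuracy allows us to subtract the formula at two nearby signals.

**Notations.** The letters $c,C$ denote positive universal constants that may change from line to line. The relations $\lesssim,\gtrsim,\asymp$ hide such constants, and a subscript marks any further dependence. We put $\mathsf{SNR}=\|B\|_F^2/(m\sigma^2)$.

**Organizations.** Section 2 defines $N$. Sections 3 and 4 state the lower and upper bounds, Section 5 gives explicit rates, and Section 6 concludes. The appendices contain the proofs.

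## 2. Problem Formulation

The rows $x_i$ of $X$ are i.i.d. $\mathsf N(0,I_p)$, with $p\ge2$. The rows of $Y$ are
$$Y_j=B^\top x_{\pi(j)}+w_j,\qquad w_j\overset{\text{i.i.d.}}{\sim}\mathsf N(0,\sigma^2I_m),\tag{1}$$
with noise independent of $X$. The unknown permutation lies in the set $\mathcal P_{n,h}$ of permutations that move exactly $h$ rows, where $h\in\{0,2,3,\dots,n\}$. We write
$$s=n-h,\qquad \alpha=s/n.$$
The positions of the $s$ unmoved rows are unknown.

Let $(x,y)$ be a correctly matched pair. Let $f_B(y|x)$ be the conditional density of $y$, let $q_B(y)$ be its marginal density, and put $L=f_B(y|x)/q_B(y)$. For $a\in[0,1]$ define
$$\Phi(a)=\mathbb E\frac{aL}{1+aL},\qquad \Gamma(a)=\mathbb E\log(1+aL).$$
Thus $\Phi(a)$ is the mean posterior probability given to a true pair whose prior odds are $a$. The **effective sample size** is
$$N=N(B,h)=n\,\Phi(1/n)+s\,\Phi(s/n).\tag{2}$$

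This quantity is explicit. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $B^\top B/\sigma^2$, and put
$$t_\ell=\frac{\lambda_\ell}{1+\lambda_\ell},\qquad u_\ell=\log(1+\lambda_\ell),\qquad u=\sum_\ell u_\ell=\log\det(I+B^\top B/\sigma^2).$$
Lemma 6 shows that, for independent standard normal $\xi_\ell,\xi'_\ell$,
$$\log L\overset d=\frac u2+\sum_\ell\sqrt{t_\ell}\,\xi_\ell\xi'_\ell.\tag{3}$$

## 3. Information Theoretic Lower Bounds

### 3.1. The information in a permuted sample

Draw a uniform $s$-subset $A$ of the rows. Let $\pi$ fix $A$ pointwise and be a uniform permutation of its complement, independently of $X$ and $W$.

**Theorem 1.** *Let $B$ be any matrix, sparse or not, with $N\le n/20$. Under this prior,*
$$|I(X;Y)-G|\le CN,\qquad\text{where}\quad G=(s+1)\,\Gamma\Big(\frac{s+1}n\Big)+(h-1)\,\Gamma\Big(\frac1n\Big).$$

The formula has a coding interpretation. A true pair carries $\log L$ nats. If its position has prior probability $a$, locating it costs $\log(1/a)$ nats. The term $\log(1+aL)$ is a smoothed positive part of the balance.

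### 3.2. The minimum estimation error

For a matrix $B^0$ with $k$-sparse columns, define the neighborhood
$$\mathcal U(B^0)=\{B:\ B\text{ has }2k\text{-sparse columns},\ \|B-B^0\|_F\le\sigma,\ N(B,h)\ge N(B^0,h)\}.$$

**Theorem 2.** *Suppose $p\ge Cmk$. For every $n$, $h$, $\sigma$ and every $B^0$ with $k$-sparse columns,*
$$\inf_{\widehat B}\ \sup_{B\in\mathcal U(B^0),\ \Pi\in\mathcal P_{n,h}}\mathbb P\left(\|\widehat B-B\|_F^2\ge c\,\sigma^2\min\Big\{1,\frac{mk\log(p/mk)}{N(B^0,h)}\Big\}\right)\ge\frac12 .$$
*The estimator may depend on $B^0$, $h$ and $\sigma$.*

**Remark 1.** Revealing $\Pi$ gives the classical bound, with $n$ in place of $N$. The two can differ by a factor of order $n$. For example, $N$ stays bounded when $m\,\mathsf{SNR}$ is bounded and $s\le\sqrt n$.

## 4. Estimator Design

The estimator maximizes a sum of two pseudo-likelihoods. It never estimates $\Pi$.

> **Algorithm 1.**
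>
> **Input:** $X,Y,k,h,\sigma$ and a bound $R\ge1$.
>
> Let $\mathcal N$ be the set of matrices with $k$-sparse columns whose entries are multiples of $\sigma(mnpR)^{-2}$ in $[-R\sigma,R\sigma]$.
>
> **Output:** a maximizer $\widehat B$ over $\mathcal N$ of $\Psi=\Psi_1+\Psi_2$, where
> $$\Psi_1(B)=\sum_{j}\log\sum_{i}f_B(Y_j|x_i),\qquad\Psi_2(B)=\sum_j\log\big(\alpha f_B(Y_j|x_j)+(1-\alpha)q_B(Y_j)\big).$$

**Design intuition.** The term $\Psi_2$ is the pseudo-likelihood of Slawski et al. (2021). It describes a moved row by $q_B$, which depends on $B$ only through $B^\top B$. The term $\Psi_1$ compares the responses with the realized points $B^\top x_i$. The sampling fluctuations of these points carry further information about $B$. The two terms correspond to the two summands in (2).

### 4.1. Main results

**Theorem 3.** *Let $B$ have $k$-sparse columns and entries bounded by $R\sigma$, and let $\Pi\in\mathcal P_{n,h}$. If $N(B,h)\ge Cmk\log(mnpR)$, then with probability at least $1-2/(mnpR)$,*
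$$\|\widehat B-B\|_F^2\le C\sigma^2\,\frac{mk\log(mnpR)}{N(B,h)}.$$

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and let $p\ge p_0(\varepsilon)$ and $n\le p^{1-\varepsilon}$. Let $B^0$ have $k$-sparse columns, entries bounded by $p^{1/\varepsilon}\sigma$, and $N(B^0,h)\ge C_\varepsilon mk\log p$. Then the smallest squared error that can be guaranteed with probability $2/3$ over $\mathcal U(B^0)\times\mathcal P_{n,h}$ is*
$$\asymp_\varepsilon\ \sigma^2mk\log p\,/\,N(B^0,h).$$

*Proof.* Since $N\le2n$, we have $mk\le n$, and so $\log(p/mk)\ge\varepsilon\log p$. Apply Theorem 2, and apply Theorem 3 with sparsity $2k$ and $R=p^{1/\varepsilon}+1$. ∎

**Corollary 2.** *Let $B$ have $k$-sparse columns and entries bounded by $R\sigma$. Suppose $h\le(1-\varepsilon)n$ and $n\ge C\varepsilon^{-2}k\log(mnpR)$. Run Algorithm 1 on each column separately, with bound $mR$. With probability at least $1-2/(npR)$,*
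$$\|\widehat B-B\|_F^2\le C\varepsilon^{-2}\sigma^2mk\log(mnpR)/n.$$

*Proof.* Each column has $N\ge\varepsilon^2n/2$ by Proposition 1(a) below. Apply Theorem 3 and a union bound. ∎

**Discussion.** Corollary 2 covers the range of $h$ treated by Zhang and Li (2023). In that range, given $h$ and $\sigma$, their conditions on the SNR and the stable rank are statistically unnecessary for estimating $B$. The dependence on signal energy that they point out changes the optimal rate only when $s=o(n)$, and (2) describes it there. Their estimator runs in polynomial time, whereas ours does not.

### 4.2. Proof outline

**Stage I.** We bound exponential moments of the increments of $\Psi_1$ and $\Psi_2$ by a truncated $\chi^2$ distance.

**Stage II.** We show that this distance is at least $c\,\Phi(a)\min\{1,\|B-B'\|_F^2/\sigma^2\}$, for $a=1/n$ and $a=\alpha$ respectively.

**Stage III.** We take a union bound over $\mathcal N$.

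## 5. Explicit Rates

**Proposition 1.** *Let $\Delta=\det(I+B^\top B/\sigma^2)$.*

*(a) We always have $\frac12(1+s^2/n)\le N\le(1+s^2/n)\Delta$. If $3m\,\mathsf{SNR}+1\le\log(n/\max(s,1))$, then $N\ge\frac14(1+s^2/n)\Delta$.*

*(b) $N(B,n)\le N(B,h)\le(1+s^2/n)\,N(B,n)$.*

*(c) If $\Delta\ge n^2$, then $N\ge n/2$. If $\Delta\le n^{2-\varepsilon}$ for a fixed $\varepsilon>0$ and $s=o(n)$, then $N=o(n)$.*

*(d) Let $n\to\infty$ with $\|B\|_{\rm op}/\sigma\to0$, $\Delta=n^{\beta+o(1)}$ and $\max(s,1)=n^{\gamma+o(1)}$, where $\beta>0$ and $\gamma\in[0,1]$. Then*
$$\frac{\log N}{\log n}\to\max\{1-\kappa(1),\ \gamma-\kappa(1-\gamma)\},\qquad
\kappa(z)=\begin{cases}0,&z\le\beta/2,\\ (z-\beta/2)^2/(2\beta),&\beta/2\le z\le3\beta/2,\\ z-\beta,&z\ge3\beta/2.\end{cases}$$

We draw three consequences. In each, $n$ and $mk$ are at most $p^{1-\varepsilon}$ and the entries of $B/\sigma$ are polynomially bounded.

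**The number of unmoved rows.** If $m\,\mathsf{SNR}$ is bounded, squared error $o(\sigma^2)$ is attainable if and only if $n-h\gg\sqrt{nmk\log p}$.

**The number of responses.** Let $B$ have orthogonal columns of equal norm. In the range of part (a), $N\asymp(1+s^2/n)(1+\mathsf{SNR})^m$. The effective sample size grows exponentially with the number of responses, even when their supports are disjoint.

**Rates below the matching threshold.** In the setting of part (d), almost exact matching of a uniform permutation needs $\beta\ge2$. Exact matching needs $\beta\ge4$ (Dai et al., 2019; see Jiao et al., 2025, Section 2.5). At $\beta=1$ we nevertheless have $N=n^{\max\{7/8,\gamma\}+o(1)}$. The signal is then estimable at a polynomial rate when $mk\le n^{7/8-\varepsilon}$, and unmoved rows improve the exponent only if $\gamma>7/8$.

## 6. Conclusion

Under the assumptions of Corollary 1, a permuted sample is worth $N$ correctly labelled rows for estimating the signal, up to constant factors. This holds for every number of moved rows.

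Three questions remain open. When $N\ll mk\log p$, we prove a lower bound of order $\sigma^2$ but do not determine the risk in general. We do not address adaptation to unknown $h$ and $\sigma$. Finally, we do not determine when the rate is attainable in polynomial time.

## A. Proofs of Theorems 1 and 2

Elementary properties of $\Phi$ and $\Gamma$ are collected in Lemma 6 of Appendix C. The standard tools we cite are stated in Appendix D.

### A.1. Notations

For Theorem 1 we may rotate and rescale the data, and add or discard independent coordinates of $x$. We can therefore assume $Y_j=y_{\pi(j)}$, where the pairs $(x_i,y_i)\in\mathbb R^m\times\mathbb R^m$ are i.i.d. Each consists of $m$ independent standard normal pairs with correlations $\sqrt{t_\ell}$. Then $L=L_t$ is the symmetric Mehler kernel. Let $\mathbb Q$ be the law under which all $x_i$ and $Y_j$ are independent $\mathsf N(0,I_m)$.

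View $K=L/(1+L/n)$ as an operator on $L^2(\mathsf N(0,I_m))$, with squared singular values $\theta_0\ge\theta_1\ge\cdots$. Since $0\le K\le L$, we have $\theta_0\le1$. Put
$$v_d=\sum_{r\ge1}\theta_r^d,\qquad V=\sum_{d\ge1}\frac{v_d}d .$$

### A.2. Proof of Theorem 1

Lemma 6(b) gives $N\ge n\alpha^2/(1+\alpha)$. Hence $N\le n/20$ implies $s\le n/4$. The same lemma gives $u\le2\log n$ and
$$(s+1)\Phi\Big(\frac{s+1}n\Big)+(h-1)\Phi\Big(\frac1n\Big)\le4N.\tag{4}$$

**Stage I: the lower bound.** The $x_i$ are independent, so by symmetry $I(X;Y)\ge nI(x_1;Y)$. Put $a_j=\mathbb P(\pi(j)=1)$. Then
$$a_1=\frac{s+1}n,\qquad a_j=\frac{h-1}{n(n-1)}\in\Big[\frac1{2n},\frac1n\Big]\quad(j\ge2).$$
The density of $(x_1,Y)$ relative to $\mathbb Q$ is $\Lambda=\sum_jb_j$, where $b_j=a_jL(x_1,Y_j)$. Applying $\log z\ge1-1/z$ with $z=\Lambda/(1+b_j)$ gives
$$I(x_1;Y)=\sum_j\mathbb E_{\mathbb Q}[b_j\log\Lambda]\ge\sum_ja_j\Gamma(a_j)-\mathbb E_{\mathbb Q}\frac{\sum_jb_j^2}{\Lambda}.$$

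Condition on $x_1$, which makes the $b_j$ independent, and let $\eta=\sum_j\mathbb E_{\mathbb Q}[b_j^2/(1+b_j)\mid x_1]$. The sum $\sum_jb_j/(1+b_j)$ is at most $\Lambda$, has mean $1-\eta$, and has variance at most $\eta$. Hence $\mathbb Q(\Lambda<\frac12\mid x_1)\le16\eta$. This follows from Chebyshev's inequality if $\eta\le\frac14$, and it is trivial otherwise.

If $\Lambda<\frac12$, then $\sum_jb_j^2/\Lambda\le\frac12$. If $\Lambda\ge\frac12$, then $1+b_j\le3\Lambda$. The last expectation in the display is therefore at most $11\,\mathbb E\eta=11\sum_ja_j\Phi(a_j)$.

Finally, $\log(1+z)-\log(1+z/2)\le z/(1+z)$ gives $\Gamma(a_j)\ge\Gamma(1/n)-\Phi(1/n)$ for $j\ge2$. With (4), we obtain $I(X;Y)\ge G-45N$.

**Stage II: revealing the conspicuous pairs.** For the upper bound we use a form of the truncated second moment method. Introduce a *free link* $(i,j)$ for all $i,j$, with weight $a_\nu=1/n$. Introduce also a *fixed link* $(j,j)$ for all $j$, with weight $a_\nu=\alpha$. The configuration $(A,\pi)$ uses the fixed links on $A$ and the free links $(\pi(j),j)$ for $j\notin A$.

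For a link $\nu=(i,j)$ put $L_\nu=L(x_i,Y_j)$. Mark each used link independently with probability $\omega_\nu=a_\nu L_\nu/(1+a_\nu L_\nu)$, and let $M$ be the set of marked links. Then $|M|$ is a sum of independent Bernoulli variables, and
$$\mathbb E|M|=s\Phi(\alpha)+h\Phi(1/n)\le N.$$

Relative to $\mathbb Q$ and counting measure, $(X,Y,M)$ has density
$$\Pr(M)\prod_{\nu\in M}(L_\nu\omega_\nu)\cdot T_M.$$
Here $\Pr(M)$ is the prior probability that all links of $M$ are used. The factor $T_M$ is the prior mean, given that event, of $\prod L_\nu/(1+a_\nu L_\nu)$ over the remaining used links. If $M$ has $b$ fixed and $b'$ free links, then
$$\Pr(M)\le\alpha^{b}\frac{(h-b')!}{h!}\le\alpha^b(e/h)^{b'}\le4^{|M|}\prod_{\nu\in M}a_\nu .$$

Put $\zeta_\nu=a_\nu L_\nu\omega_\nu$, and let $\zeta_{ij}$ be the sum of $\zeta_\nu$ over the one or two links at $(i,j)$. Given the data, $\prod_{\nu\in M}\zeta_\nu\big/\prod_{i,j}(1+\zeta_{ij})$ is a probability distribution on sets with at most one link at each $(i,j)$. The relative entropy of the true conditional law of $M$ from this distribution is nonnegative. Therefore
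$$I(X;Y)\le N\log4+\sum_{i,j}\mathbb E\log(1+\zeta_{ij})+\mathbb E\log T_M.\tag{5}$$

Consider first the pairs with $\pi(j)=i$. On average $s+1$ of them are diagonal, with $\zeta_{ij}\le(s+1)L/n$. The other $h-1$ have $\zeta_{ij}\le L/n$. Together they contribute at most $G$ to the sum in (5).

For every other pair, $x_i$ and $Y_j$ are independent given $\pi$, so $\mathbb E\zeta_\nu=a_\nu\Phi(a_\nu)$. These pairs contribute at most $\sum_\nu a_\nu\Phi(a_\nu)=N$.

**Stage III: the unmarked rows.** Given $M$, the rows untouched by $M$ have density $T_M/\bar T_M$ relative to $\mathbb Q$, where
$$\bar T_M=(1-\Phi(\alpha))^{s-b}(1-\Phi(1/n))^{h-b'}\le1.$$
By Jensen's inequality,
$$\mathbb E[\log T_M\mid M]\le\log\mathbb E_{\mathbb Q}T_M^2-\log\bar T_M .$$
Since $-(1-z)\log(1-z)\le z$, we have $\mathbb E[-\log\bar T_M]\le N$. If $|M|\le n/4$, Lemmas 1 and 2 below give $\log\mathbb E_{\mathbb Q}T_M^2\le CN$.

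The event $|M|>n/4$ has probability at most $25N/n^2$ by Chebyshev's inequality, and on it we use $T_M\le n^n$. Hence $\mathbb E\log T_M\le CN$, and (5) gives $I(X;Y)\le G+CN$. ∎

### A.3. Proof of Theorem 2

Take $\sigma=1$ and write $N=N(B^0,h)$.

**Stage I: the hard family.** Let $b=\lfloor p/(mk)\rfloor-1$. Choose $mk$ disjoint blocks of size $b$ among the zero rows of $B^0$, and assign $k$ blocks to each column. Let $U$ have, in each column, one entry $k^{-1/2}$ in each assigned block and zeros elsewhere. The positions of these entries are independent and uniform. Put
$$B_U=B^0+\epsilon U,\qquad\epsilon^2=\frac1{2mJ},$$
for an integer $J\ge1$ chosen below. Since $U^\top U=I$ and $U^\top B^0=0$, we have $B_U^\top B_U=B^{0\top}B^0+\epsilon^2I$. By Lemma 6(c), $B_U\in\mathcal U(B^0)$.

Draw $\pi$ from the prior of Section 3.1. Let $P_U$ be the law of $(X,Y)$ with signal $B_U$. Let $P_0$ be its law with signal $B^0$ and noise variance $1+\epsilon^2$. The matrix $XU$ is standard Gaussian and independent of $XB^0$, so
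$$\mathrm{KL}(P_U\|P_0)=I(XU;Y\mid XB^0).$$

**Stage II: bounding the divergence.** Let $Z_1,\dots,Z_J$ be independent standard Gaussian $n\times m$ matrices. Set
$$\mu_0=XB^0,\qquad\mu_1=\mu_0+\epsilon\sum_{j\le J}Z_j,\qquad Y=\Pi(\mu_1+W'),$$
where $W'$ is Gaussian noise of variance $1+\epsilon^2-1/(2m)$. Each triple $(\mu_0,Z_j,Y)$ has the law of $(XB^0,XU,Y)$ under $P_U$. Independence of the $Z_j$ gives
$$J\cdot\mathrm{KL}(P_U\|P_0)\le I(Z_1,\dots,Z_J;Y\mid\mu_0)=I(\mu_1;Y)-I(\mu_0;Y).\tag{6}$$

Both terms on the right are instances of the quantity in Theorem 1. Their parameters satisfy
$$u_\ell^{(0)}=\log\frac{1+\epsilon^2+\lambda_\ell}{1+\epsilon^2}\le\log(1+\lambda_\ell),\qquad0\le u^{(1)}_\ell-u^{(0)}_\ell\le-\log\Big(1-\frac1{2m}\Big)\le\frac1m,$$
where the $\lambda_\ell$ belong to $B^0$. By Lemma 6(c), the effective sample size is at most $eN$ along the segment from $u^{(0)}$ to $u^{(1)}$.

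If $eN\le n/20$, then Lemma 6(c) and (4) show that $G$ increases by at most $4eN$ along this segment. Theorem 1 then bounds (6) by $CN$. If $eN>n/20$, revealing $\Pi$ bounds (6) by $\frac n2\sum_\ell(u^{(1)}_\ell-u^{(0)}_\ell)\le n/2\le CN$. In both cases
$$\mathrm{KL}(P_U\|P_0)\le C_1N/J$$
for a universal constant $C_1$.

**Stage III: Fano's inequality.** Let $E$ be the event $\|\widehat B-B_U\|_F^2<m\epsilon^2/4=1/(8J)$. Decode each block by the nearest of its $b$ candidates. A wrongly decoded block contributes at least $\epsilon^2/(2k)$ to the squared error. On $E$, therefore, more than half of the blocks are decoded correctly.

If the data are drawn from $P_0$ independently of $U$, this has probability at most $2^{mk}b^{-mk/2}\le b^{-mk/4}$ for $b\ge16$. Choose $J=\lceil48C_1N/(mk\log b)\rceil$. By Fact 5, the true probability of $E$ is at most
$$\frac{C_1N/J+\log2}{(mk/4)\log b}\le\frac16$$
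once $b$ exceeds a universal constant.

The prior gives $\mathcal P_{n,h}$ mass at least $1/3$, by the usual bound on the proportion of derangements. Conditionally on $\mathcal P_{n,h}$, the event $E$ thus has probability at most $1/2$. The same then holds for some fixed $U$ and $\Pi\in\mathcal P_{n,h}$. Finally, $1/(8J)\ge c\min\{1,mk\log(p/mk)/N\}$. ∎

### A.4. Supporting Lemmas

The next lemma extends the cycle computation of Bai and Hsing (2005) to permutations with a hidden set of fixed points.

**Lemma 1.** *If $|M|\le n/4$, then $\log\mathbb E_{\mathbb Q}T_M^2\le2s\Phi(\alpha)+2V$.*

*Proof.* Let $\mathcal I$ and $\mathcal J$ index the rows of $X$ and of $Y$ untouched by $M$. Then $|\mathcal I\cap\mathcal J|\ge n/2$. Identify $\mathcal I$ with $\mathcal J$ by a bijection that fixes $\mathcal I\cap\mathcal J$. Under the conditional prior, the remaining fixed set $A$ is a uniform subset of $\mathcal I\cap\mathcal J$ of some size $s'\le s$, and $\pi$ is uniform on $\mathcal J\setminus A$.

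Write $T_M^2$ as an average over two independent copies $(A,\pi)$ and $(A',\pi')$. The $\mathbb Q$-expectation factorizes over the cycles of $\tau=\pi^{-1}\pi'$. A point of $A\cap A'$ contributes
$$\mathbb E_{\mathbb Q}\frac{L^2}{(1+\alpha L)^2}\le\frac{\Phi(\alpha)}\alpha.$$
In any other cycle, of length $d$, we bound every kernel by $K$. That cycle contributes at most $\sum_{r\ge0}\theta_r^d\le1+v_d$.

Condition on $A,A',\pi$ and consider the cycles that meet $\mathcal J\setminus A'$. The first-return map of $\tau$ to this set is $\pi'$ followed by the first-return map of $\pi^{-1}$. It is therefore a uniform permutation. Passing to it can only shorten cycles, and $v_d$ is nonincreasing. By Fact 4, these cycles contribute at most $e^V$ on average over $\pi'$.

The remaining cycles lie in $A'\setminus A$. They do not depend on $\pi'$, and they are cycles of the uniform permutation $\pi^{-1}$ of $\mathcal J\setminus A$. Averaging over $\pi$ gives another factor of at most $e^V$.

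If $s=0$ we are done. Otherwise, expanding over subsets of $A$ gives
$$\mathbb E\Big(1+\frac{\Phi(\alpha)}\alpha\Big)^{|A\cap A'|}\le\Big(1+\frac{\Phi(\alpha)}\alpha\cdot\frac{s'}{n/2}\Big)^{s'}\le e^{2s\Phi(\alpha)}.\qquad∎$$

**Lemma 2.** *If $u\le2\log n$, then $V\le Cn\Phi(1/n)$.*

*Proof.* Put $t_*=\max_\ell t_\ell<1$.

**Step I: a spectral gap.** We use the median argument from the proof of Cheeger's inequality. Every two-dimensional subspace contains a nonzero $\varphi$ with $\mathbb P(\varphi>0)\le\frac12$ and $\mathbb P(\varphi<0)\le\frac12$. Otherwise its unit circle would be a disjoint union of two open sets exchanged by $\varphi\mapsto-\varphi$.

The Mehler operator satisfies $\|L\psi\|^2\le t_*\|\psi\|^2+(1-t_*)(\mathbb E\psi)^2$. The positive and negative parts of $\varphi$ satisfy $(\mathbb E\varphi_\pm)^2\le\frac12\|\varphi_\pm\|^2$. Hence
$$\|K\varphi\|^2\le\|K\varphi_+\|^2+\|K\varphi_-\|^2\le\|L\varphi_+\|^2+\|L\varphi_-\|^2\le\frac{1+t_*}2\|\varphi\|^2 .$$
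By the min-max principle, $\theta_1\le(1+t_*)/2$.

**Step II: short cycles.** Let $\chi(z)=e^z/(1+e^z)$. For the parameters $t^d=(t_\ell^d)_\ell$, write $u(d)$ and $\Phi_d$ for the values of $u$ and $\Phi(1/n)$. By (3), $\Phi_d=\mathbb E\chi(S_d)$, where
$$S_d=\tfrac12u(d)-\log n+R_d\,\xi,\qquad R_d^2=\sum_\ell t_\ell^d\xi_\ell'^2,$$
and $\xi$ is an independent standard normal. Put $H_d=\mathbb E\chi'(S_d)\le\Phi_d$.

The kernel of $K^d$ is at most $L_{t^d}$, because Mehler kernels form a semigroup. It is also at most $n$, because $K\le n$ and $K$ integrates to at most one. Thus
$$v_d\le\mathbb E_{\mathbb Q}\min(L_{t^d},n)^2\le4nH_d.\tag{7}$$

Let $d_0$ be the least power of two with $t_*^{d_0}\le\frac12$, and let $d<d_0$ be a power of two. Then
$$\tfrac12\big(u(d)-u(2d)\big)=\tfrac12\sum_\ell\log(1+t_\ell^d)\ge\delta_0:=\tfrac12\log\tfrac32.$$
For an independent logistic variable $\xi_0$ we have $\Phi_d=\frac12\mathbb P\big(|\xi_0+R_d\xi|\ge\log n-u(d)/2\big)$, since the threshold is nonnegative. The density of $\xi_0$ is symmetric and unimodal, so this probability does not increase when $R_d$ is replaced by $R_{2d}\le R_d$. Using $\chi'(z+\delta)\ge e^{-\delta}\chi'(z)$ for $\delta\ge0$, we get
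$$\Phi_d\ge\mathbb E\chi(S_{2d}+\delta_0)\ge\Phi_{2d}+\delta_0e^{-\delta_0}H_{2d}.$$
These inequalities telescope to $H_1+H_2+H_4+\dots+H_{d_0}\le C\Phi_1$. By (7) and the monotonicity of $v_d$,
$$\sum_{d<2d_0}\frac{v_d}d\le v_1+v_2+v_4+\dots+v_{d_0}\le Cn\Phi_1 .$$

**Step III: long cycles.** We have $d_0(1-t_*)\ge1-t_*^{d_0}\ge\frac12$ and $v_d\le v_1\theta_1^{d-1}$. By Step I and (7),
$$\sum_{d\ge2d_0}\frac{v_d}d\le\frac{v_1}{2d_0(1-\theta_1)}\le2v_1\le8n\Phi_1.\qquad∎$$

## B. Proof of Theorem 3

### B.1. Notations

Take $\sigma=1$. Fix matrices $B,B'$, and let the data be generated by $B$ and some $\Pi\in\mathcal P_{n,h}$. Write $f,q$ for the densities of $B$ and $f',q'$ for those of $B'$. Put $f_\pm=f\pm f'$ and $q_\pm=q\pm q'=\mathbb E_xf_\pm$. Define $\Delta_i=\Psi_i(B')-\Psi_i(B)$ for $i=1,2$, and
$$\mathcal D_a=\int\left(\mathbb E_x\frac{af_-^2}{q_++af_+}+\frac{q_-^2}{q_+}\right)dy .$$

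### B.2. Proof of Theorem 3

**Stage I.** By Markov's inequality, Hölder's inequality, and Lemmas 3 and 4,
$$\mathbb P(\Delta_1+\Delta_2\ge0)\le\mathbb Ee^{(\Delta_1+\Delta_2)/8}\le(\mathbb Ee^{\Delta_1/2})^{1/4}(\mathbb Ee^{\Delta_2/4})^{1/2}\le e^{-c(n\mathcal D_{1/n}+s\mathcal D_\alpha)}.$$

**Stage II.** Lemma 5 turns this into
$$\mathbb P_B\big(\Psi(B')\ge\Psi(B)\big)\le\exp\big(-cN(B,h)\min\{1,\|B-B'\|_F^2\}\big).\tag{8}$$

**Stage III.** Put $T=mnpR$ and $D=mk\log T$, so that $\log|\mathcal N|\le5D$. Round $B$ toward zero to obtain $B^\circ\in\mathcal N$ with $\|B-B^\circ\|_F\le T^{-3/2}$.

By Pinsker's inequality, the laws of the data under $B$ and $B^\circ$ differ in total variation by at most $\sqrt n\|B-B^\circ\|_F\le1/T$. The map $z\mapsto\log(1+z^2)$ is 1-Lipschitz, so Mirsky's inequality for singular values gives $\sum_\ell|u_\ell-u_\ell^\circ|\le\sqrt m\|B-B^\circ\|_F\le1$. By Lemma 6(c), $N(B^\circ,h)\ge N(B,h)/e$.

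Let $r^2=C'D/N(B,h)$ for a large constant $C'$. The hypothesis ensures $r\le1$. Apply (8) with $B^\circ$ as the truth, and take a union bound over $B'\in\mathcal N$. This gives
$$\mathbb P_{B^\circ}(\|\widehat B-B^\circ\|_F\ge r)\le e^{5D-6D}\le1/T.$$
Under $B$, the same event has probability at most $2/T$. Since $N\le2n$, the squared rounding error is $O(D/N)$, which completes the proof. ∎

### B.3. Supporting Lemmas

**Lemma 3.** $\mathbb Ee^{\Delta_1/2}\le\exp(-cn\mathcal D_{1/n})$.

*Proof.* **Step I: conditioning on $X$.** Let $F=\sum_if(\cdot|x_i)$, $F'=\sum_if'(\cdot|x_i)$ and $F_\pm=F\pm F'$. As in Jiang and Zhang (2009), the AM-GM inequality gives
$$\mathbb E[e^{\Delta_1/2}\mid X]=\prod_i\int f(\cdot|x_i)\sqrt{F'/F}\le\Big(\frac1n\int\sqrt{FF'}\Big)^n\le e^{-\frac12\int(\sqrt F-\sqrt{F'})^2}\le e^{-Z/4},$$
where
$$Z=\int Z_y\,dy,\qquad Z_y=\frac{F_-^2}{F_++nq_+}.$$

**Step II: the lower tail of $Z$.** For a function $g$ of $y$ with $|g|\le1$, put $\psi_g(x)=\int(2gf_--g^2f_+)\,dy$. Then
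$$Z=\max_{|g|\le1}\Big\{\sum_i\psi_g(x_i)-n\int g^2q_+\Big\},$$
with maximizer $g=F_-/(F_++nq_+)$. Since $|f_-|\le f_+$ and $\int f_+=2$, we have $|\psi_g|\le6$ and $\psi_g^2\le18\int g^2f_+$.

Let $Z^{(i)}$ be obtained by replacing $x_i$ with an independent copy $\tilde x_i$. At the maximizer, $Z-Z^{(i)}\le\psi_g(x_i)-\psi_g(\tilde x_i)\le12$, and
$$\sum_i\mathbb E\big[(Z-Z^{(i)})_+^2\mid X\big]\le36\int g^2(F_++nq_+)=36Z.$$
For $0<\lambda\le1/12$, Fact 2 gives $\operatorname{Ent}(e^{-\lambda Z})\le72\lambda^2\,\mathbb E[Ze^{-\lambda Z}]$.

With $\phi(\lambda)=-\log\mathbb Ee^{-\lambda Z}$, this reads $\phi\le\lambda(1+72\lambda)\phi'$. So $(1+72\lambda)\phi(\lambda)/\lambda$ is nondecreasing, and its limit at zero is $\mathbb EZ$. Taking $\lambda=1/12$ gives $\mathbb Ee^{-Z/4}\le\mathbb Ee^{-Z/12}\le e^{-\mathbb EZ/84}$.

**Step III: the mean of $Z$.** Fix $y$. The function $(z,z')\mapsto z^2/z'$ is convex and subadditive. Jensen's inequality gives $\mathbb EZ_y\ge nq_-^2/(2q_+)$.

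Let $\tilde F_\pm$ be built from the copies $\tilde x_i$. Then
$$2\mathbb EZ_y\ge\mathbb E\frac{(F_--\tilde F_-)^2}{F_++\tilde F_++2nq_+}=n\,\mathbb E\frac{(f_-(y|x_1)-f_-(y|\tilde x_1))^2}{F_++\tilde F_++2nq_+}\ge n\,\mathbb E_x\frac{(f_--q_-)^2}{f_++4nq_+}.$$
The cross terms vanish because swapping $x_i$ and $\tilde x_i$ preserves the denominator. The last step is Jensen's inequality given $x_1$.

Now use $f_-^2\le2(f_--q_-)^2+2q_-^2$. The two bounds give $n\,\mathbb E_x[f_-^2/(f_++nq_+)]\le20\,\mathbb EZ_y$. Hence $n\mathcal D_{1/n}\le22\,\mathbb EZ$. ∎

**Lemma 4.** $\mathbb Ee^{\Delta_2/4}\le\exp(-s\mathcal D_\alpha/40)$.

*Proof.* Let $\rho=\alpha f+(1-\alpha)q$, and define $\rho'$ likewise. Given $x_j$, the density of $Y_j$ is $f$ for an unmoved row and $q$ for a moved row. Its average over $j$ is $\rho$.

Each $x_i$ enters at most two of the pairs $(x_j,Y_j)$. By Fact 1 and the AM-GM inequality,
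$$\mathbb Ee^{\Delta_2/4}\le\prod_j\Big(\mathbb E\sqrt{\tfrac{\rho'}{\rho}(Y_j|x_j)}\Big)^{1/2}\le\Big(\mathbb E_x\int\sqrt{\rho\rho'}\Big)^{n/2}\le e^{-n\mathcal T/8},\qquad\mathcal T=\mathbb E_x\int\frac{(\rho-\rho')^2}{\rho+\rho'}.$$
Jensen's inequality gives $\mathcal T\ge\int q_-^2/q_+$. Moreover, $\alpha f_-=(\rho-\rho')-(1-\alpha)q_-$ and $\rho+\rho'\le q_++\alpha f_+$. It follows that $\mathbb E_x\int\alpha^2f_-^2/(q_++\alpha f_+)\le4\mathcal T$, and so $\alpha\mathcal D_\alpha\le5\mathcal T$. ∎

**Lemma 5.** *For $a\in(0,1]$ we have $\mathcal D_a\ge c\,\Phi(a)\min\{1,\|B-B'\|_F^2\}$, where $\Phi$ is computed at $B$.*

*Proof.* Let $\omega=af/(q+af)$, $r=f'/f$ and $\vartheta=(1-r)^2/(1+r)^2=\tanh^2(\frac12\log r)$.

**Step I: a pointwise bound.** Where $q'\ge4q$, we have $q_-^2/q_+\ge q\ge\mathbb E_x[f\omega\vartheta]$. Elsewhere $q_++af_+\le5(1+r)(q+af)$, so $af_-^2/(q_++af_+)\ge f\omega\vartheta/5$. Hence
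$$\mathcal D_a\ge\tfrac15\,\mathbb E[\omega\vartheta],$$
where the expectation is over a matched pair $y=B^\top x+w$.

**Step II: averaging over the noise.** Fix $x$. Put $v=(B'-B)^\top x$ and $\delta=\|v\|$, and suppose $\delta>0$. Fix also the component of $w$ orthogonal to $v$. Then $z=\langle w,v\rangle/\delta$ is standard normal, and $\log r=\delta(z-\delta/2)$.

Let $b=1/\max(1,\delta)$ and $I_0=[\delta/2-b,\ \delta/2+b]$. Outside $I_0$ we have $|\log r|\ge\min(1,\delta)$. We claim that the complement of $I_0$ carries a constant fraction of the measure $\omega\,e^{-z^2/2}dz$.

As a function of $z$, $\log L$ is quadratic with second derivative in $[-1,0]$. On $|z-\delta/2|\le3b$ it lies below its tangent at $\delta/2$, by at most $9/2$. On the same interval, $|z^2-\delta^2/4|/2\le6$.

Shift $I_0$ by $2b$ in a direction in which the tangent does not decrease. Since $\log\omega$ is an increasing 1-Lipschitz function of $\log L$, the shifted interval has at least $e^{-17}$ times the measure of $I_0$. This proves the claim. Consequently,
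$$\mathbb E[\omega\vartheta\mid x]\ge c\,(1-e^{-\delta^2})\,\Omega(x),\qquad\Omega(x)=\mathbb E[\omega\mid x].$$

**Step III: averaging over the design.** We have
$$1-\Omega(x)=\int\Big(\frac1{f(y|x)}+\frac a{q(y)}\Big)^{-1}dy .$$
Both summands are log-convex in $(x,y)$, and so is their sum. By Fact 3, $1-\Omega$ is log-concave. It is also even. The function $x\mapsto e^{-\delta^2}$ has the same two properties, so Fact 3 shows that the two functions are nonnegatively correlated. With $E=B'-B$, this gives
$$\mathbb E\big[(1-e^{-\delta^2})\Omega\big]\ge\Phi(a)\big(1-\det(I+2E^\top E)^{-1/2}\big)\ge\Phi(a)\big(1-(1+2\|E\|_F^2)^{-1/2}\big).$$
The last factor is at least $c\min\{1,\|E\|_F^2\}$. ∎

## C. Proof of Proposition 1

**Lemma 6.** *Let $a\in(0,1]$.*

*(a) Identity (3) holds. For $\theta\in[0,1]$,*
$$\Xi(\theta):=\log\mathbb EL^\theta=\frac{\theta u}2-\frac12\sum_\ell\log(1-\theta^2t_\ell).$$
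*In particular, $\mathbb EL=e^u$.*

*(b) We have $a/(1+a)\le\Phi(a)\le ae^u$. The function $\Phi(a)$ is nondecreasing, and $\Phi(a)/a$ is nonincreasing. Also, $\Phi(a)\ge\frac12$ if and only if $u\ge2\log(1/a)$.*

*(c) $\Phi(a)$ and $\Gamma(a)$ are continuous in $(u_\ell)$. For $u_\ell>0$,*
$$0\le\partial_{u_\ell}\Phi(a)\le\Phi(a),\qquad\partial_{u_\ell}\Gamma(a)\le\Phi(a).$$

*Proof.* (a) After a rotation, $\log L$ is a sum of independent terms $u_\ell/2+(y_\ell^2-w_\ell^2)/2$. Here $y_\ell$ and $w_\ell$ are the standardized response and noise, with correlation $\sqrt{1-t_\ell}$. The variables $y_\ell-w_\ell$ and $y_\ell+w_\ell$ are independent, and their standard deviations multiply to $2\sqrt{t_\ell}$. This gives (3). The formula for $\Xi$ follows from $\mathbb Ee^{z\xi\xi'}=(1-z^2)^{-1/2}$.

(b) Under the product of the marginals, $L$ has mean one and $\Phi(a)$ is the mean of the convex function $aL^2/(1+aL)$. Jensen's inequality gives the lower bound. The upper bound and the monotonicity are immediate. The last claim follows from the symmetry of $\log L-u/2$.

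(c) By the convexity just noted, $\Phi(a)$ obeys the data processing inequality. It is therefore nondecreasing in each $u_\ell$.

For the upper bounds, let $\psi(z)$ be either $ae^z/(1+ae^z)$ or $\log(1+ae^z)$. In both cases $\psi'(z)e^{-z}$ is decreasing, and $\mathbb E\psi'(\log L)\le\Phi(a)$. Let $S$ be the right side of (3). Its derivative in $u_\ell$ is
$$\dot S=\frac12+\frac{1-t_\ell}{2\sqrt{t_\ell}}\,\xi_\ell\xi'_\ell .$$
Condition on the other coordinates, and tilt the law of $\xi_\ell\xi'_\ell$ by $e^S$. Under the tilted law, $\dot S$ has mean one. It is increasing in $\xi_\ell\xi_\ell'$, while $\psi'(S)e^{-S}$ is decreasing. Chebyshev's association inequality gives $\mathbb E[\psi'(S)\dot S]\le\mathbb E\psi'(S)\le\Phi(a)$. ∎

*Proof of Proposition 1.* Part (b), and the first assertions of parts (a) and (c), follow directly from Lemma 6(b).

For the rest of part (a), let $\mathbb E_\theta$ denote expectation tilted by $L^\theta$, and put $\mathcal E=m\,\mathsf{SNR}=\sum_\ell\lambda_\ell$. Then
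$$\Phi(a)=a\Delta\,\mathbb E_1\frac1{1+aL}.$$
Under this tilt, $\log L$ has mean $\Xi'(1)=u/2+\mathcal E\le3\mathcal E/2$. Its variance is $\Xi''(1)=\sum_\ell\lambda_\ell(1+2\lambda_\ell)\le\mathcal E+2\mathcal E^2$. The mean plus one standard deviation is at most $3\mathcal E+1$. If $\log(1/a)\ge3\mathcal E+1$, Cantelli's inequality shows that $aL\le1$ with tilted probability at least $\frac12$. Hence $\Phi(a)\ge a\Delta/4$.

For the rest of part (c), $\log L$ has mean at most $(1-\varepsilon/2)\log n$ and variance $\sum_\ell t_\ell\le2\log n$. So $L/n\to0$ in probability, and $N\le n\Phi(1/n)+s=o(n)$.

For part (d), put $S=\log(aL)$. Let $\theta$ minimize $\theta\log a+\Xi(\theta)$ over $[0,1]$, and call the minimum $\Xi_*$. Then $\Phi(a)\le\mathbb E\min(1,e^S)\le e^{\Xi_*}$. In the other direction,
$$\Phi(a)\ge\tfrac12\mathbb E\min(1,e^S)=\tfrac12e^{\Xi_*}\,\mathbb E_\theta e^{-\theta S_+-(1-\theta)S_-}.$$
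By optimality, $\mathbb E_\theta S$ is zero if $0<\theta<1$, nonnegative if $\theta=0$, and nonpositive if $\theta=1$. In each case $\theta S_++(1-\theta)S_-\le|S-\mathbb E_\theta S|$. Jensen's inequality gives
$$\Phi(a)\ge\tfrac12\exp\big(\Xi_*-\sqrt{\Xi''(\theta)}\big).$$

Under the hypotheses of part (d), $\Xi''=O(\log n)$ and $\Xi(\theta)=\frac\beta2(\theta+\theta^2)\log n+o(\log n)$, uniformly on $[0,1]$. For $a=n^{-z+o(1)}$, the minimization therefore gives $\Phi(a)=n^{-\kappa(z)+o(1)}$. Substituting into (2) completes the proof. ∎

## D. Useful Facts

**Fact 1** (Finner, 1992). If $g_j\ge0$ are functions of independent variables and each variable enters at most two of them, then $\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^2)^{1/2}$.

**Fact 2** (Boucheron et al., 2013, Theorem 6.15). Let $Z$ be a bounded function of independent variables, and let $Z^{(i)}$ be obtained by resampling the $i$th variable. For $\lambda>0$,
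$$\operatorname{Ent}(e^{-\lambda Z})\le\sum_i\mathbb E\big[e^{-\lambda Z}\,\tau\big(\lambda(Z-Z^{(i)})_+\big)\big].$$
Here $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$ and $\tau(z)=z(e^z-1)$. On $[0,1]$ we have $\tau(z)\le2z^2$.

**Fact 3.** Marginals of log-concave functions are log-concave (Prékopa, 1973). Two bounded, even, log-concave functions have nonnegative covariance under a centered Gaussian law. This is the Gaussian correlation inequality (Royen, 2014) applied to their level sets.

**Fact 4** (cycle index formula). Let $v_d\ge0$. For a uniform permutation of $j$ points, $\mathbb E\prod_{\text{cycles }c}(1+v_{|c|})$ is the coefficient of $z^j$ in $(1-z)^{-1}\exp(\sum_dv_dz^d/d)$. In particular, it is at most $\exp(\sum_dv_d/d)$.

**Fact 5** (Fano's inequality). If $Q(E)\le\delta<1$, then $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/\delta)$.
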